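# Minimizing submodular functions on convex geometries with polynomially many evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

The closed sets of a convex geometry form a lattice which is in general neither distributive nor a product of small lattices. We study submodular functions on this lattice that are given by an evaluation oracle. Kashiwabara–Okamoto (2003) carried the greedy algorithm over to convex geometries, and we take up the minimization problem. We prove that on every convex geometry with $n$ elements a minimizer can be found with at most $3n^5$ evaluations. The remaining work of this algorithm is exponential. A second algorithm finds the minimum, up to $\varepsilon$ times the range of the function, in time $n^{O(\log(n/\varepsilon))}$. Both rest on a new greedy algorithm. The bound on evaluations extends to finite join-semidistributive lattices with $n$ join-irreducible elements. In contrast, exponentially many evaluations are necessary on general closure spaces, and also for the c-submodular functions of Kashiwabara–Okamoto.

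**Key words:** Antimatroid; Convex geometry; Greedy algorithm; Oracle complexity; Submodular function minimization

## 1 Introduction

Submodular optimization rests on two algorithmic facts. The greedy algorithm of Edmonds [4] optimizes over submodular polyhedra, and a submodular function can be minimized from polynomially many of its values [9, 10, 20]. The first fact was carried over to the antichains of a poset by Faigle–Kern [6] and Krüger [14]. Kashiwabara–Okamoto [12] extended it to the extreme sets of every convex geometry; see also Fujishige [7]. In this work we establish the second fact for the lattice of closed sets of every convex geometry.

Let $E$ be a set of $n\ge2$ elements. We write $A+e$ for $A\cup\{e\}$ and $A-e$ for $A\setminus\{e\}$. A *closure space* on $E$ is a family $\mathcal L\subseteq 2^E$ which contains $\emptyset$ and $E$ and is closed under intersection. Its members are the *closed sets*, and $\tau(S)$ denotes the smallest closed set containing $S$. The closed sets form a lattice with meet $A\cap B$ and join $A\vee B=\tau(A\cup B)$. A closure space is a *convex geometry* if it has the *anti-exchange property*: for every closed set $C$ and distinct $a,b\notin C$,
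$$a\in\tau(C+b)\quad\text{implies}\quad b\notin\tau(C+a).$$
Equivalently, the complements of the closed sets form an antimatroid. Examples are the traces of convex sets on a finite point set, and the order ideals of a poset [3]. The latter are called *poset shellings*, and they are exactly the distributive convex geometries.

A function $f:\mathcal L\to\mathbb R$ is *submodular* if
$$f(A)+f(B)\ge f(A\cap B)+f(A\vee B)\qquad(A,B\in\mathcal L).$$
We assume that $\tau$ and $f$ are given by oracles. An *evaluation* is a call to the oracle for $f$. For poset shellings the following is classical.

**Theorem 1.1** (Grötschel–Lovász–Schrijver [9]; see also [10, 20]). *A submodular function on a poset shelling can be minimized in polynomial time, and hence with polynomially many evaluations.*

For $\mathcal L=2^E$, Jiang [11] reduced the number of evaluations to $O(n^2\log n)$ using exponential time, and Ene–Nguyen [5] recently attained this number in polynomial time.

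Much less is known on non-distributive lattices. Krokhin–Larose [13] treated powers of a fixed lattice from a class which includes the pentagon. Kuivinen [15] and Fujishige et al. [8] treated products of diamonds. Mizutani [18] recently gave a strongly polynomial algorithm for products of modular lattices. These bounds are polynomial in the sizes of the factors, whereas a directly indecomposable convex geometry can have exponentially many closed sets. Moreover, a modular convex geometry is already distributive. We know of no earlier polynomial bound for general convex geometries. A submodular function on a convex geometry need not even extend to a submodular function on $2^E$ (Remark 2.5).

Our main theorem is the following.

**Theorem 1.2.** *There is a deterministic algorithm which, for every convex geometry $\mathcal L$ on $n$ elements and every submodular function $f:\mathcal L\to\mathbb R$, finds a minimizer of $f$ with at most $3n^5$ evaluations. It uses $2^{O(n)}$ arithmetic operations and calls to $\tau$.*

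The bound does not depend on the values of $f$. If a small additive error is allowed, or if the values are small integers, then the whole computation can be done in quasi-polynomial time.

**Theorem 1.3.** *There is a deterministic algorithm which, for every convex geometry $\mathcal L$ on $n$ elements, every submodular $f:\mathcal L\to\mathbb R$ and every rational $0<\varepsilon<1$, finds $B\in\mathcal L$ with*
$$f(B)\le\min f+\varepsilon(\max f-\min f)$$
*in $n^{O(\log(n/\varepsilon))}$ arithmetic operations and oracle calls. In particular, if $f$ takes integer values in $[-M,M]$ for a given $M\ge1$, then a minimizer can be found in time $n^{O(\log(nM))}$.*

The next theorem shows that the anti-exchange property cannot be dropped. It also shows that the notion of submodularity matters. The c-submodular functions of [12], whose definition we recall in Section 4.3, are exactly the functions on extreme sets with a convex Lovász extension [12, Theorem 4.2]. Nevertheless they are hard to minimize.

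**Theorem 1.4.** *Each of the following tasks requires $2^{\Omega(n)}$ evaluations in the worst case, even for a randomized algorithm which knows $\mathcal L$ and has to succeed only with probability $1/2$.*

1. *Minimize a submodular function with values in $\{-1,0,\dots,n\}$ on the flats of a uniform matroid on $n$ elements.*
2. *Minimize a c-submodular function on the extreme sets of a convex geometry on $n$ elements.*

Section 2 presents the greedy algorithm on which the upper bounds depend. Section 3 proves the main theorem. Section 4 contains the proofs of Theorems 1.3 and 1.4 and the extension to semidistributive lattices. Section 5 lists what remains open.

## 2 Some properties of the greedy chain

In this section $\mathcal L$ is a convex geometry and $f$ is submodular on $\mathcal L$.

Given a family of sets, Edmonds' algorithm sorts the elements by how often they occur. The resulting chain yields a linear lower bound on the function. The average of this bound over the family is a convex combination of the values on the chain [4, 17]. In a convex geometry the sorted order need not give closed sets, since a frequent element can force rare elements into the closure.

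Our remedy is to count a forced element, with a suitable probability, whenever the element which forces it is present. We raise this probability until some forced element catches up, and then repeat with that element. The lower bound is no longer linear, but its average is again a convex combination of the values on the chain.

By a *random set* we mean a random subset of $E$ whose elements occur independently. It is stored as its vector of $n$ probabilities and is never sampled. For a random set $T$, an element $b$ and $\theta\in[0,1]$, let $T[b,\theta]$ be obtained by adding $b$ to $T$ with probability $\theta$, independently of $T$. For $p:2^E\to[0,1]$ we write $p(T)$ for the expected value of $p$ at $T$. Then
$$p(T[b,\theta]+m)=(1-\theta)\,p(T+m)+\theta\,p(T+b+m).\tag{2.1}$$
In particular, $p(T[b,\theta]+b)=p(T+b)$. We call $p$ *monotone* if $S\subseteq S'$ implies $p(S)\le p(S')$.

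The algorithm is shown in Fig. 1. It does not evaluate $f$. The variables $C$ and $i$ are global, and all other variables of `Build` are local to the call.

```
Algorithm  Lifted greedy algorithm (LG)
Input   a monotone function p : 2^E → [0,1]
Output  closed sets C_0,…,C_n and random sets T_1,…,T_n
Initialization:
   C ← ∅;  C_0 ← ∅;  i ← 0;
Iteration:
   while C ≠ E do
      choose b ∈ E \ C maximizing p({b});
      Build(b, ∅).

Procedure Build(b, T):
   D ← τ(C + b);
   while D ≠ C + b do
 (*)  choose the least θ ∈ [0,1] for which some m ∈ D \ (C + b)
      satisfies p(T[b,θ] + m) ≥ p(T + b), and choose such an m;
      T ← T[b,θ];
      Build(m, T);
   end of while
   i ← i + 1;  C ← D;  C_i ← D;  T_i ← T + b.
```

Figure 1: The lifted greedy algorithm.

The first two lemmas hold for arbitrary choices of $\theta\in[0,1]$ and $m\in D\setminus(C+b)$ in line $(*)$. We use this freedom in Section 4.1.

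**Lemma 2.1.** *Suppose that a call* `Build`$(b,T)$ *starts with a closed set $C$ not containing $b$. Then at every test of its loop, $C$ is closed, $b\notin C$ and $\tau(C+b)=D$. The call terminates with $C=D$. Consequently* (LG) *makes exactly $n$ calls and produces a maximal chain $\emptyset=C_0\subset C_1\subset\dots\subset C_n=E$ of closed sets.*

*Proof.* We use induction on the initial value of $|D\setminus C|$. Consider a pass through the loop, and put $C'=\tau(C+m)$. Since $m\in\tau(C+b)$, the anti-exchange property gives $b\notin C'$. So $C\subsetneq C'\subsetneq D$, and by induction the inner call terminates with $C$ replaced by $C'$. We have $\tau(C'+b)=D$, so the three properties persist. The loop ends because $C$ grows in every pass. The last line of each call adds exactly one element to $C$. □

We call $C_0\subset\dots\subset C_n$ the *greedy chain*, and put $g_i=f(C_i)-f(C_{i-1})$. For $A\in\mathcal L$, let $p_A(S)=1$ if $S\cap A\ne\emptyset$, and $p_A(S)=0$ otherwise. Define
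$$\varphi(A)=f(\emptyset)+\sum_{i=1}^n g_i\,p_A(T_i).\tag{2.2}$$

**Lemma 2.2.** *We have $\varphi(A)\le f(A)$ for all $A\in\mathcal L$.*

*Proof.* Fix $A$. For closed sets $C\subseteq D$ and a random set $T$, put
$$\psi(C,D,T)=p_A(T)\bigl(f(D)-f(C)\bigr)+\bigl(1-p_A(T)\bigr)\bigl(f(A\cap D)-f(A\cap C)\bigr).$$
We first show that
$$\psi(C,D,T)\ge\psi(C,D,T[b,\theta])\qquad\text{if }D=\tau(C+b).\tag{2.3}$$
If $b\notin A$, then $p_A(T[b,\theta])=p_A(T)$ and equality holds. If $b\in A$, then the meet of $A\cap D$ and $C$ is $A\cap C$, and their join is $D$. Submodularity gives
$$f(A\cap D)-f(A\cap C)\ge f(D)-f(C).$$
Since $p_A(T[b,\theta])\ge p_A(T)$, inequality (2.3) follows.

Next,
$$\psi(C,D,T+b)=p_A(T+b)\bigl(f(D)-f(C)\bigr)\qquad\text{if }D=C+b.\tag{2.4}$$
Indeed, $p_A(T+b)=1$ when $b\in A$, and $A\cap D=A\cap C$ when $b\notin A$.

Now consider a call `Build`$(b,T)$ which starts at $C$ and ends at $D$. We claim that $\psi(C,D,T)$ is at least the sum of $g_i\,p_A(T_i)$ over the indices $i$ recorded during the call. We use induction on $|D\setminus C|$. In a pass through the loop, put $T'=T[b,\theta]$ and $C'=\tau(C+m)$. By (2.3),
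$$\psi(C,D,T)\ge\psi(C,D,T')=\psi(C,C',T')+\psi(C',D,T').$$
By induction, the first term on the right is at least the sum for the inner call. The second term is the left-hand side at the next test of the loop. When the loop ends, (2.3) with $\theta=1$ and (2.4) show that the remaining term is at least $g_i\,p_A(T_i)$, where $i$ is the index recorded in the last line. This proves the claim.

The calls made by the main loop have $T=\emptyset$, and $\psi(C,D,\emptyset)=f(A\cap D)-f(A\cap C)$. These terms add up to $f(A)-f(\emptyset)$, which proves the lemma. □

When the main loop calls `Build`$(b,\emptyset)$, we say that this call and all calls nested in it have *level* $p(\{b\})$. Let $\rho_i$ be the level of the call which records the index $i$, and put $\rho_0=1$ and $\rho_{n+1}=0$. By the choice of $b$, the sequence $(\rho_i)$ is non-increasing. Hence the numbers $\lambda_i=\rho_i-\rho_{i+1}$, for $0\le i\le n$, are non-negative and sum to $1$. Summation by parts gives
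$$f(\emptyset)+\sum_{i=1}^n g_i\rho_i=\sum_{i=0}^n\lambda_i f(C_i).\tag{2.5}$$

**Lemma 2.3.** *The choice prescribed in line $(*)$ is always possible. With this choice, $p(T_i)=\rho_i$ for all $i$.*

*Proof.* We show that at every test of the loop in a call of level $\rho$,
$$p(T+m)\le p(T+b)=\rho\qquad\text{for all }m\in D\setminus C.\tag{2.6}$$
This holds at the start of a call made by the main loop.

Assume (2.6) before a pass. For $m\in D\setminus(C+b)$, the quantity (2.1) is an affine function of $\theta$. It is at most $\rho$ at $\theta=0$, and by monotonicity it is at least $\rho$ at $\theta=1$. So the least $\theta$ in $(*)$ exists. At this $\theta$ all these quantities are at most $\rho$, and the one for the chosen $m$ equals $\rho$. The value $p(T+b)$ is unchanged. Thus (2.6) holds at the start of the inner call and at the next test of the present call. At the last test it gives $p(T_i)=\rho_i$. □

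The next theorem collects all that we need for the main theorem.

**Theorem 2.4.** *Let $\mathcal F\subseteq\mathcal L$ be non-empty, and let $R=\bigcap\mathcal F$. Without evaluating $f$, one can construct a chain $\emptyset=C_0\subset\dots\subset C_r=E$ of closed sets and numbers $\lambda_0,\dots,\lambda_r\ge0$ with sum $1$ which have the following properties.*

1. *From $f(C_0),\dots,f(C_r)$ one can compute a function $\varphi\le f$ on $\mathcal L$ with*
$$\frac1{|\mathcal F|}\sum_{A\in\mathcal F}\varphi(A)=\sum_{i=0}^r\lambda_i f(C_i).$$
2. *If $R\ne E$, then $R=C_j$ for some $j$, and*
$$\lambda_j\,|\mathcal F|=\min_{t\notin R}\,\bigl|\{A\in\mathcal F:t\notin A\}\bigr|.$$

*Proof.* Run (LG) with the monotone function $p=|\mathcal F|^{-1}\sum_{A\in\mathcal F}p_A$, and define $\varphi$ by (2.2). Its average over $\mathcal F$ is $f(\emptyset)+\sum_i g_i\,p(T_i)$. So the first part follows from Lemmas 2.2 and 2.3 and (2.5).

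We have $p(\{e\})=1$ exactly when $e\in R$. As long as $C\subsetneq R$, the main loop therefore chooses $b\in R$. Since $R$ is closed, $\tau(C+b)\subseteq R$. Hence the main loop reaches $C=R=C_j$ for some $j$, with $\rho_j=1$ and $\rho_{j+1}=\max_{t\notin R}p(\{t\})$. This gives the second part. □

**Remark 2.5.** *A submodular function on a convex geometry need not extend to a submodular function on $2^E$.*

*Proof.* Let $U=\{u_1,u_2,u_3\}$ and $E=U\cup\{w_1,w_2,w_3\}$. The set $E$ and the sets not containing $U$ form a convex geometry. Let $F(S)$ be minus the number of $i$ with $S\supseteq(U-u_i)+w_i$. This function is submodular on $2^E$. Put $f(E)=-2$, and $f=F$ on the other closed sets, where its values are $0$ or $-1$.

For closed sets $A,B\ne E$, either $A\vee B=A\cup B\ne E$, or $A\vee B=E$ and $f(A)+f(B)\ge-2\ge f(E)+f(A\cap B)$. So $f$ is submodular. A submodular extension would have value at most $f(U-u_1)+f(U-u_2)-f(\{u_3\})=0$ at $U$. Each $w_i$ would lower this value by at least $1$. So the value at $E$ would be at most $-3$, a contradiction. □

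## 3 Proof of the main theorem

We keep a family $\mathcal K$ of candidates and discard a fixed fraction of it in each round, as in the halving algorithm of learning theory [16]. Throughout, $\beta$ denotes the smallest value of $f$ evaluated so far. A candidate $A$ can be discarded as soon as $\varphi(A)\ge\beta$.

Theorem 2.4 says that $\varphi\ge\beta$ on average. This alone is not enough, since a few very large values could carry the average. We therefore choose $\mathcal F$ so that the average exceeds $\beta$ by an amount comparable to the largest value of $\varphi-\beta$. The sets $R(s)$ used for this are modelled on those of Iwata–Fleischer–Fujishige [10].

**Algorithm (MIN).** Evaluate $f(\emptyset)$ and $f(E)$, and put $\mathcal K=\mathcal L\setminus\{\emptyset,E\}$. While $\mathcal K\ne\emptyset$, perform the following round, in which $K$ denotes the size of $\mathcal K$ at the start of the round.

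1. Put $\mathcal K'=\mathcal K$. As long as there are $s,t\in E$ with
$$0<|\{A\in\mathcal K':s\in A,\ t\notin A\}|<K/n^2,$$
remove these sets $A$ from $\mathcal K'$. They stay in $\mathcal K$.
2. For each $s\in\bigcup\mathcal K'$, evaluate $f$ at $R(s)=\bigcap\{A\in\mathcal K':s\in A\}$. Choose $s^*$ maximizing $f(R(s))$. Put $R=R(s^*)$ and $\mathcal F=\{A\in\mathcal K':s^*\in A\}$.
3. Apply Theorem 2.4 to $\mathcal F$. Evaluate $f$ on the chain and compute $\varphi$.
4. Choose $Z=\{s_1,\dots,s_k\}\in\mathcal F$ maximizing $\varphi$, and put $B_j=R(s_1)\vee\dots\vee R(s_j)$. Evaluate $f(B_{j-1}\cap R(s_j))$ for $j=2,\dots,k$.
5. Delete from $\mathcal K$ every $A$ with $\varphi(A)\ge\beta$.

At the end, return an evaluated set of value $\beta$.

In the next three lemmas we fix a round. We take $\beta$ as it is in Step 5, and put $\Delta=f(R)-\beta\ge0$.

**Lemma 3.1.** *The round is well defined, $|\mathcal F|\ge K/n^2$, and*
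$$\sum_{A\in\mathcal F}\bigl(\varphi(A)-\beta\bigr)\ge\frac{K\Delta}{n^2}.$$

*Proof.* Each pair $(s,t)$ is used at most once in Step 1, so fewer than $K$ sets are removed. Hence $\mathcal K'\ne\emptyset$. Its members differ from $\emptyset$ and $E$, so $s^*$ exists and $R\ne E$.

Let $t\notin R$. Some member of $\mathcal K'$ contains $s^*$ and avoids $t$. By Step 1, at least $K/n^2$ members do so, and all of them lie in $\mathcal F$. By Theorem 2.4(2), $R=C_j$ with $\lambda_j|\mathcal F|\ge K/n^2$. Every set of the chain has been evaluated and so has value at least $\beta$. Theorem 2.4(1) now gives
$$\sum_{A\in\mathcal F}\bigl(\varphi(A)-\beta\bigr)=|\mathcal F|\sum_i\lambda_i\bigl(f(C_i)-\beta\bigr)\ge|\mathcal F|\,\lambda_j\Delta\ge\frac{K\Delta}{n^2}.\qquad\square$$

**Lemma 3.2.** *We have $\varphi(A)-\beta\le n\Delta$ for all $A\in\mathcal F$.*

*Proof.* Since $Z\in\mathcal K'$, we have $s_j\in R(s_j)\subseteq Z$ for each $j$. Hence $B_k=Z$. By the choice of $s^*$, we have $f(R(s_j))\le\beta+\Delta$, and in particular $f(B_1)\le\beta+\Delta$. The sets evaluated in Step 4 have value at least $\beta$. So for $j\ge2$, submodularity gives
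$$f(B_j)\le f(B_{j-1})+f(R(s_j))-f(B_{j-1}\cap R(s_j))\le f(B_{j-1})+\Delta.$$
Therefore $\varphi(A)\le\varphi(Z)\le f(Z)\le\beta+n\Delta$ for all $A\in\mathcal F$. □

**Lemma 3.3.** *Step 5 deletes at least $K/n^3$ sets.*

*Proof.* Let $q$ be the number of $A\in\mathcal F$ with $\varphi(A)\ge\beta$. Lemmas 3.1 and 3.2 give $qn\Delta\ge K\Delta/n^2$, which settles the case $\Delta>0$. If $\Delta=0$, then the terms $\varphi(A)-\beta$ are non-positive and have a non-negative sum. So they all vanish, and $q=|\mathcal F|\ge K/n^2$. □

*Proof of Theorem 1.2.* Since $\varphi\le f$ and $\beta$ never increases, every closed set outside $\mathcal K$ has value at least $\beta$. So the returned set is a minimizer.

By Lemma 3.3, fewer than $2^n\exp(-r/n^3)$ candidates remain after $r$ rounds. Hence there are at most $n^4$ rounds. Steps 2, 3 and 4 need at most $n$, $n-1$ and $n-2$ new evaluations. The total is at most $2+(3n-3)n^4\le3n^5$.

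We can list $\mathcal L$ with $2^n$ calls to $\tau$. Since $p_A(T)=1-\prod_{e\in A}(1-\Pr[e\in T])$, each round takes $2^n n^{O(1)}$ further operations. □

## 4 Consequences and limits of the greedy algorithm

### 4.1 Approximate minimization in quasi-polynomial time

The algorithm (LG) needs only a monotone function $p$, which does not have to come from a family of closed sets. We show that, up to a small error, only the values of $p$ on sets of logarithmic size matter.

Fix an integer $N\ge2$. A call made by the main loop has *depth* $0$, and a call made by a call of depth $j$ has depth $j+1$. In a call of depth $j$ and level $\rho$, we replace line $(*)$ by the following rule.

$(**)$ Choose the least $\theta\in\{0,\frac1N,\frac2N,\dots,1\}$ for which some $m\in D\setminus(C+b)$ satisfies $p(T[b,\theta]+m)\ge\rho-\frac{j+1}N$, and choose such an $m$.

Lemmas 2.1 and 2.2 and equation (2.5) remain valid.

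**Lemma 4.1.** *For a monotone $p:2^E\to[0,1]$, the choice in $(**)$ is always possible. For all $i$, the output satisfies*
$$|p(T_i)-\rho_i|\le n/N\qquad\text{and}\qquad\mathbb E|T_i|\le\ln N+2.$$

*Proof.* We show that at every test of the loop in a call of depth $j$ and level $\rho$,
$$p(T+b)\ge\rho-j/N,\qquad\mathbb E|T|\le\ln N+1,\tag{4.1}$$
$$\rho-j/N-\Pr[T=\emptyset]\le p(T+m)\le\rho\qquad(m\in D\setminus C).\tag{4.2}$$
This holds at the start of a call of depth $0$, where $T=\emptyset$.

Assume it before a pass. By monotonicity,
$$p(T+b+m)\ge p(T+b)\ge\rho-j/N,\tag{4.3}$$
so $\theta=1$ qualifies in $(**)$. Let $T'=T[b,\theta]$ for the chosen $\theta$. Then $p(T'+b)=p(T+b)$ and $\Pr[T'=\emptyset]=(1-\theta)\Pr[T=\emptyset]$. By (2.1) and (4.3), the lower bound in (4.2) holds for $T'$.

It remains to check the two upper bounds when $\theta>0$. The value $\theta-1/N$ does not qualify, and (2.1) has slope at most $1$. Hence $p(T'+m)\le\rho$ for $m\in D\setminus(C+b)$. The value $0$ does not qualify either, so (4.2) gives $\Pr[T=\emptyset]>1/N$. By independence, $\Pr[T=\emptyset]\le\exp(-\mathbb E|T|)$. Hence $\mathbb E|T|<\ln N$ and $\mathbb E|T'|\le\ln N+1$.

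Thus (4.1) and (4.2) hold at the next test of the present call. By the choice of $m$, they also hold at the start of the inner call, with $j+1$ in place of $j$. All depths are less than $n$, so the last test of each call gives the assertion. □

We now adjust $p$ by the relaxation method for linear inequalities [19].

*Proof of Theorem 1.3.* Put
$$N=\lceil4n^2/\varepsilon\rceil,\qquad k=\lceil2\log_2N\rceil+3,\qquad\delta=\frac{\varepsilon}{2n}.$$
Let $\mathcal S=\{S\subseteq E:|S|\le k\}$ and $Q=\lceil4|\mathcal S|/\delta^2\rceil$. We maintain a monotone function $p:2^E\to[0,1]$ which equals $1$ outside $\mathcal S$, and regard it as a vector in $\mathbb R^{\mathcal S}$. Initially $p=0$ on $\mathcal S$. A round consists of three steps.

1. Run (LG) on $p$ with the rule $(**)$, and evaluate $f$ on the greedy chain. Put $\Gamma=\sum_i|g_i|$ and
$$\gamma(S)=\Gamma^{-1}\sum_i g_i\Pr[T_i=S]\qquad(S\in\mathcal S),$$
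with $\gamma=0$ if $\Gamma=0$. Note that $\|\gamma\|_2\le\|\gamma\|_1\le1$.
2. Replace $p$ by $p-\delta\gamma$. Move each entry to the nearest point of $[0,1]$, and round it down to a multiple of $1/Q$.
3. As long as there are $S\subset S'$ in $\mathcal S$ with $p(S)>p(S')$, exchange these two values.

Each exchange raises $\sum_{S\in\mathcal S}|S|\,p(S)$ by at least $1/Q$. So Step 3 ends after at most $k|\mathcal S|Q$ exchanges, and $p$ is then monotone again. We perform $\lfloor2|\mathcal S|/\delta^2\rfloor+1$ rounds and return the best evaluated set. Since $|\mathcal S|\le(n+1)^k$ and
$$p(T)=1-\sum_{S\in\mathcal S}\Pr[T=S]\bigl(1-p(S)\bigr),$$
the total work is $n^{O(\log(n/\varepsilon))}$. For rational $f$, the grids for $p$ and $\theta$ keep the length of all numbers polynomial in $n$ and the lengths of $\varepsilon$ and of the values of $f$.

Let $A^*$ be a minimizer, and put $V=\max f-\min f$, so that $\Gamma\le nV$. Suppose that every evaluated set has value greater than $f(A^*)+\varepsilon V$. Let $p^*$ equal $p_{A^*}$ on $\mathcal S$ and $1$ elsewhere. This function is monotone.

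Consider one round. By Markov's inequality, independence and Lemma 4.1,
$$\Pr[|T_i|>k]\le2^{-k}\,\mathbb E\,2^{|T_i|}\le2^{-k}\exp(\mathbb E|T_i|)\le2^{-k}\cdot8N\le1/N.$$
Hence $|p^*(T_i)-p_{A^*}(T_i)|\le1/N$. Lemma 2.2 gives the first of the following inequalities, and Lemma 4.1 with (2.5) gives the second:
$$f(\emptyset)+\sum_i g_i\,p^*(T_i)\le f(A^*)+\Gamma/N,$$
$$f(\emptyset)+\sum_i g_i\,p(T_i)>f(A^*)+\varepsilon V-n\Gamma/N.$$
Subtracting, we obtain
$$\Gamma\,\langle\gamma,p-p^*\rangle>\varepsilon V-2n^2V/N\ge\varepsilon V/2\ge\delta\Gamma.$$
So $\Gamma>0$ and $\langle\gamma,p-p^*\rangle>\delta$. Replacing $p$ by $p-\delta\gamma$ therefore lowers $\|p-p^*\|_2^2$ by at least $\delta^2$.

Moving the entries into $[0,1]$ does not raise this quantity. Rounding raises it by at most $2|\mathcal S|/Q\le\delta^2/2$. An exchange does not raise it, because $p^*(S)\le p^*(S')$. Thus $\|p-p^*\|_2^2$ drops by at least $\delta^2/2$ in each round. It is initially at most $|\mathcal S|$, so it ends up negative, a contradiction.

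For the last assertion of the theorem, take $\varepsilon=1/(2M+1)$. □

### 4.2 Extension to semidistributive lattices

A lattice is *join-semidistributive* if $x\vee y=x\vee z$ implies $x\vee y=x\vee(y\wedge z)$. Convex geometries have this property [1]. So does the weak order on permutations [2].

**Theorem 4.2.** *Let $L$ be a given finite join-semidistributive lattice of height $h$ with $n\ge2$ join-irreducible elements, and let $f:L\to\mathbb R$ be submodular. With no restriction on other computation, a minimizer can be found*

1. *with at most $3n^5$ evaluations;*
2. *with $O(Mh\log|L|)$ evaluations, if $f$ is integer-valued and $\max f-\min f\le M$ with $M\ge1$.*

*The same holds for the dual lattices, with $n$ counting meet-irreducible elements.*

*Proof.* Let $E$ be the set of join-irreducible elements, and identify $x\in L$ with $\{e\in E:e\le x\}$. This makes $L$ a closure space. We show that Theorem 2.4 holds for it. For the function $p$ in the proof of that theorem, we have
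$$p(T+m)\le p(T+u)\qquad\text{whenever }u\le m,\tag{4.4}$$
because a closed set containing $m$ contains $u$.

We change (LG) in two ways. First, in `Build` we replace $D\setminus(C+b)$ by
$$W=\{m\in D\setminus C:\tau(C+m)\ne D\},$$
and run the loop while $W\ne\emptyset$. Secondly, whenever $b$ is chosen in the main loop or $m$ is chosen in $(*)$, we take a minimal element among those allowed.

Suppose that $m$ is allowed, $u<m$ and $u\notin C$. Then $u$ is also allowed, by (4.4) and $\tau(C+u)\subseteq\tau(C+m)$. Hence in every call `Build`$(b,T)$ we have $\tau(\{b\})-b\subseteq C$.

For $m\in W$ we have $b\notin\tau(C+m)$. So the proof of Lemma 2.1 applies, except that the last line of a call may add several elements. The chain has length $r\le h\le n$.

Next we show that, at every test of the loop,
$$b\le m\qquad\text{for all }m\in D\setminus(C\cup W).\tag{4.5}$$
For such an $m$ we have $C\vee\tau(\{m\})=D=C\vee\tau(\{b\})$. By join-semidistributivity, $\tau(\{m\})\cap\tau(\{b\})$ is not contained in $C$. Its only possible element outside $C$ is $b$, which proves (4.5).

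When the loop ends, $W=\emptyset$. By (4.5), a closed set $A$ which avoids $b$ then satisfies $A\cap D=A\cap C$. So the identity (2.4) holds at that moment, and Lemma 2.2 follows as before. The proof of Lemma 2.3 gives (2.6) for $m\in W$. For the other $m\in D\setminus C$, it follows from (4.4) and (4.5). Hence Theorem 2.4 holds. Section 3 uses no other property of the closure space, so the first part follows.

For the second part, start with $\mathcal K=L$. In each round, apply Theorem 2.4 to $\mathcal F=\mathcal K$, evaluate $f$ on the chain, and delete every $A$ with $\varphi(A)>\beta-1$. By integrality, a deleted set has $f(A)\ge\beta$. We have $\varphi\le f\le\beta+M$, and the average of $\varphi$ over $\mathcal K$ is at least $\beta$. So at least a fraction $1/(M+1)$ of $\mathcal K$ is deleted. There are $O(M\log|L|)$ rounds with at most $h+1$ evaluations each.

Finally, submodularity is unchanged when the order is reversed. □

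For example, on the weak order of the permutations of $d$ letters, the second part gives $O(Md^3\log d)$ evaluations.

### 4.3 Lower bounds for closure spaces and for c-submodular functions

We recall the definitions of [12]. The *extreme set* of a closed set $A$ is $\mathrm{ex}(A)=\{a\in A:a\notin\tau(A-a)\}$. For extreme sets $X$ and $Y$, put
$$X\sqcup Y=\mathrm{ex}(\tau(X\cup Y)),\qquad X\sqcap Y=\mathrm{ex}(\tau(X)\cap\tau(Y))\cap(X\cup Y),$$
$$X\diamond Y=(X\cap Y)\setminus(X\sqcup Y).$$
A function $f$ on the extreme sets with $f(\emptyset)=0$ is *c-submodular* if
$$f(X)+f(Y)\ge f(X\sqcup Y)+f(X\sqcap Y)+f(X\diamond Y)$$
whenever the characteristic vectors satisfy $\chi^X+\chi^Y=\chi^{X\sqcup Y}+\chi^{X\sqcap Y}+\chi^{X\diamond Y}$.

Both lower bounds hide a random set, in the manner of Svitkina–Fleischer [21].

*Proof of Theorem 1.4.* In each part we construct a function $f_0$, and functions $f_R$ indexed by a uniformly random set $R$, with two properties:

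- $f_R$ differs from $f_0$ at every minimizer of $f_R$;
- at each fixed argument, $f_R$ differs from $f_0$ with probability at most $\eta=2^{-\Omega(n)}$.

This suffices. Fix the random choices of an algorithm with $q$ evaluations, and run it on $f_0$. With probability at least $1-(q+1)\eta$, the two functions agree at all its queries and at its output. In that case the algorithm behaves in the same way on $f_R$, and fails. So success with probability $1/2$ requires $q+1\ge1/(2\eta)$.

*Part 1.* Let $n\ge16$, $r=\lfloor n/16\rfloor$ and $k=2r-1$. Let $\mathcal L$ consist of $E$ and all sets of size at most $k$. These are the flats of the uniform matroid of rank $2r$. For a set $R$ of size $k$, define
$$F_R(S)=|S|-2\max\{0,\ |S\cap R|-r+1\}\qquad(S\subseteq E).$$
This function is submodular on $2^E$, since it is $|S|$ minus a convex function of $|S\cap R|$. Also $F_R(S)\ge|S|-2r\ge0$ when $|S|>k$.

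Put $f_R(E)=0$, and $f_R=F_R$ on the other closed sets. Then $f_R(\tau(S))\le F_R(S)$ for all $S$. So for closed sets $A,B\ne E$,
$$f_R(A)+f_R(B)\ge F_R(A\cap B)+F_R(A\cup B)\ge f_R(A\cap B)+f_R(A\vee B).$$
Hence $f_R$ is submodular on $\mathcal L$. Its values lie in $\{-1,\dots,k\}$, and $f_R(R)=-1$.

Let $f_0(E)=0$, and $f_0(A)=|A|$ otherwise. The first property holds because $f_0\ge0$. The functions differ at $A$ only if $|A|\le k$ and $|A\cap R|\ge r$. This has probability at most $\binom kr(k/n)^r\le4^r8^{-r}=2^{-r}$.

*Part 2.* Let $n\ge3$, let $E=U+z$ with $|U|=n-1$, and put $k=\lfloor|U|/2\rfloor$. The closed sets are all sets containing $z$ and all subsets of $U$ of size at most $k$. Taking a closure can add only $z$, so this is a convex geometry. Its extreme sets are all $S\subseteq U$ and all $S+z$ with $S\subseteq U$ and $|S|\le k$. If $X$ and $Y$ meet $U$ in $S$ and $S'$, then $X\sqcup Y$, $X\sqcap Y$ and $X\diamond Y$ meet $U$ in $S\cup S'$, $S\cap S'$ and $\emptyset$, respectively.

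For $R\subseteq U$ of size $k$, let $G_R(R)=-k^2-1$, and let $G_R(S)=-|S|^2$ for all other $S\subseteq U$. For incomparable sets, the function $-|S|^2$ satisfies the submodular inequality with slack at least $2$. So $G_R$ is submodular on $2^U$, and $G_R(\emptyset)=0$. Hence
$$f_R(X)=G_R(X\cap U)-n^2\chi^X(z)$$
is c-submodular, as the second term cancels in each required inequality. Its only minimizer is $R+z$. It differs from $f_0(X)=-|X\cap U|^2-n^2\chi^X(z)$ exactly when $X\cap U=R$. For a fixed $X$, this has probability at most $1/\binom{n-1}{k}$. □

## 5 Summary and remarks

We have shown that polynomially many evaluations determine a minimizer of a submodular function on any convex geometry. The same holds on finite join-semidistributive lattices, in terms of the number of join-irreducible elements. It fails for the flats of a matroid and for c-submodular functions. The tool is a greedy algorithm whose lower bound is non-linear in the characteristic vector of a closed set.

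We have not obtained polynomial running time. The algorithm of Theorem 1.2 stores exponentially many candidates. Theorem 1.3 gives exact minimization in quasi-polynomial time only for integer values of quasi-polynomial magnitude. It remains open whether a polynomial-time algorithm exists, even when the values are polynomially bounded integers. We have also not determined the best exponent in Theorem 1.2.
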